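# Exact Worst-Case Instrumental Variable Regression: The Largest Radius That Preserves the Causal Target

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust instrumental variable regression minimizes the largest moment violation over a set of shifts, which can move the fit away from the causal parameter. Recent work finds the radii up to which two upper envelopes of this criterion keep the target. We find the threshold of the worst case itself, for Hilbert-space features and any closed score space. It is given by a convex program, and it can be zero while both envelope thresholds are arbitrarily large. With finite features, efficient weighting maximizes the threshold over all losses. Beyond that radius, a single non-causal parameter beats the truth under every loss. The smallest value of this optimal threshold over all confounding mechanisms is a Cragg–Donald measure of instrument strength. For general convex ambiguity sets, including Wasserstein balls, we construct a loss that keeps the target whenever no admissible shift destroys identification. The optimal threshold also governs estimation: below it, an estimator with a same-sample metric is root-$n$ consistent at a fixed radius, and above it, no data-dependent loss gives consistency.

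## 1 Introduction

Instrumental variable (IV) regression recovers the effect of a treatment $T$ on an outcome $Y$ despite hidden confounding. It uses an instrument $Z$ for which the structural function satisfies the conditional moment restriction (CMR)
$$\mathbb E_P[Y-f_0(T)\mid Z]=0 .$$
A joint shift of $(T,Y,Z)$ can break this restriction even at $f_0$. An estimator that guards against such shifts therefore need not aim at $f_0$.

Anonymous (2027) introduces the worst-case moment criterion $W_\rho$ over score shifts of radius $\rho$ and bounds it by a spectral and a Frobenius envelope. Proposition 3 of that paper gives the radii up to which the truth minimizes each envelope, in the population and with finite features. It does not treat $W_\rho$, and the paper lists other shifts, learned features and learned metrics as open.

However, an upper bound can be minimized at the truth when the quantity it bounds is not. So when is the causal parameter exactly minimax, and how far can the choice of loss extend this range? Our contributions are as follows.

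- We give the preservation threshold of $W_\rho$, without rank or multiplicity assumptions (Theorem 1).
- We show that efficient weighting gives the largest threshold among all losses. This threshold is at least that of the Frobenius envelope under every weighting (Proposition 2).
- We compute its infimum over confounding mechanisms and its limit over instrument dictionaries (Propositions 3 and 4).
- We extend preservation to general convex ambiguity sets, under a condition that cannot be weakened in general (Proposition 5).
- We show that the threshold separates consistency from inconsistency with a learned metric, and give a finite-sample bound with learned features (Propositions 6 and 7).

## 2 Preliminaries

Let the features $q(Z)$ and $\phi(T)$ take values in separable Hilbert spaces $\mathcal H$ and $\mathcal F$, with $\mathbb E[\|q\|^2(Y^2+\|\phi\|^2)]<\infty$. Write $f_\theta=\langle\phi,\theta\rangle$, and assume that $\varepsilon=Y-f_{\theta_0}(T)$ satisfies $\mathbb E[\varepsilon\mid Z]=0$. With $A=\mathbb E[q\otimes\phi]$ and $b=\mathbb E[qY]$, the nominal moment is
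$$g(\theta)=b-A\theta=-A(\theta-\theta_0).$$

Let $\mathcal S$ be a closed subspace of the centered square-integrable scores $L_0^2(P)$. Reweighting $P$ by $1+a$, with $a\in\mathcal S$, adds $D(\theta)a=\mathbb E[a\,q\,(Y-f_\theta)]$ to the moment. The operator $D(\theta)$ is Hilbert–Schmidt, and $D(\theta_0+h)=D_0-B_h$ with $B_h$ linear in $h$. Set
$$\Omega=D_0D_0^*,\qquad C_h=\tfrac12(D_0B_h^*+B_hD_0^*).$$
For the full score space $\mathcal S=L^2_0(P)$, these are $\Omega=\mathbb E[\varepsilon^2q\otimes q]$ and $C_h=\mathbb E[\varepsilon\langle\phi,h\rangle q\otimes q]$. Thus $\Omega$ describes noise and $C_h$ describes confounding.

The exact worst case over the *score ball* is
$$W_\rho(\theta)=\sup_{a\in\mathcal S,\ \|a\|\le\rho}\|g(\theta)+D(\theta)a\|
=\sup_{\|v\|=1}\big\{\langle v,g(\theta)\rangle+\rho\|D(\theta)^*v\|\big\}.\tag{1}$$
Its envelopes are $\|g\|+\rho\|D\|_{\rm op}$ and $\|g\|+\rho\|D\|_{\rm HS}$. A criterion *preserves the target* if $\theta_0$ minimizes it. A *metric* $M\succeq0$ replaces $q$ by $M^{1/2}q$, and we write $\|x\|_M^2=\langle x,Mx\rangle$.

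For finite features, full scores and injective $A$, Anonymous (2027, Proposition 3) shows that the envelopes preserve the target exactly up to
$$\rho_{\rm op}=\frac{\sqrt\eta}{\|c_v\|_{(A^\top A)^{-1}}},\qquad
\rho_{\rm F}=\frac{\sqrt{\operatorname{tr}\Omega}}{\|\mathbb E[\|q\|^2\phi\varepsilon]\|_{(A^\top A)^{-1}}}.\tag{2}$$
The first formula assumes that the top eigenvalue $\eta$ of $\Omega$ is simple, with unit eigenvector $v$, and uses $c_v=\mathbb E[\langle v,q\rangle^2\phi\varepsilon]$. Both thresholds are positive. We write $\rho_{\rm F}(M)$ for the supremum of the radii at which the Frobenius envelope in metric $M$ preserves the target.

## 3 Exact Worst-Case Moment Estimation

At the truth, the shifted moments form a centered ellipsoid, and only its longest axes determine $W_\rho$. A small change of $\theta$ both translates and deforms the ellipsoid. The envelopes charge for every translation. To first order, $W_\rho$ charges only for translations along the longest axes.

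**Theorem 1 (Threshold of the exact worst case).** *Suppose $\eta=\|\Omega\|_{\rm op}>0$. Let $\mathcal E$ be the corresponding eigenspace, which is finite-dimensional, and let $\Pi$ project onto it. Define $\rho_W\in[0,\infty]$ by the convex program*
$$\rho_W^2=\inf_{h\in\mathcal F}\ \sup_{v\in\mathcal E}\ \big\{2\langle v,Ah\rangle-\langle v,(2C_h-\Omega)v\rangle\big\}.\tag{3}$$

*(i) For $\rho>0$, the parameter $\theta_0$ minimizes $W_\rho$ if and only if $\rho\le\rho_W$.*

*(ii) If $0<\rho<\rho_W$ and $\Pi A$ is injective, there is $\nu>0$ such that $W_\rho(\theta_0+h)\ge W_\rho(\theta_0)+\nu\|h\|$ for all $h$.*

*(iii) $\rho_W=\sup\{\rho_{\rm F}(M):M\succeq0,\ M\ne0,\ \operatorname{ran}M\subseteq\mathcal E\}$.*

*(iv) Suppose $\mathcal S=L_0^2(P)$ and $\rho|\langle v,q\rangle\varepsilon|\le\sqrt\eta$ almost surely for each unit $v\in\mathcal E$. Then, at this radius, (i) also holds when (1) is restricted to probability distributions, that is, to $1+a\ge0$.*

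For full scores and a simple top eigenvalue, part (iii) and equation (10) below give
$$\rho_W=\begin{cases}\infty&\text{if }c_v=0,\\ \sqrt\eta/|\alpha|&\text{if }c_v=\alpha A^*v\neq0,\\ 0&\text{otherwise.}\end{cases}$$
Hence, in the setting of (2), the exact worst case moves the target at **every** positive radius unless $c_v$ is a multiple of $A^*v$. The envelope thresholds do not reveal this. The theorem also indicates a remedy: choose a metric that enlarges $\mathcal E$.

## 4 Robustness

From now on, $q\in\mathbb R^m$ and $\phi\in\mathbb R^p$ are square-integrable and $\mathcal S=L_0^2(P)$. We assume that $\Omega\succ0$ and that $A$ has full column rank, and write $\Sigma=\mathbb E[qq^\top]$.

### 4.1 The best loss

The efficient metric $\Omega^{-1}$ makes $\mathcal E=\mathbb R^m$. By Theorem 1, its threshold $\rho_*$ is given by the semidefinite program
$$\rho_*^2=\inf_{h,\,r}\left\{r:\ \begin{pmatrix}2C_h-\Omega&Ah\\(Ah)^\top&r\end{pmatrix}\succeq0\right\},\qquad\inf\emptyset=\infty.\tag{4}$$

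We compare this metric with a much larger class. A *loss* is a continuous $\ell:\mathbb R^m\to\mathbb R$ with $\ell(tx)<\ell(x)$ whenever $x\ne0$ and $0\le t<1$. It need not be convex or symmetric. If $K(\theta)$ is the set of shifted moments at $\theta$, the worst-case risk is $L_\ell(\theta)=\max_{x\in K(\theta)}\ell(x)$. For the score ball, $K(\theta)=\{g(\theta)+D(\theta)a:\|a\|\le\rho\}$.

**Proposition 2 (Efficient weighting is optimal).** *For $\rho>0$, some $L_\ell$ preserves the target if and only if $\rho\le\rho_*$. If $\rho>\rho_*$, a single $\theta_1$ satisfies $L_\ell(\theta_1)<L_\ell(\theta_0)$ for every loss. Moreover, $\rho_*=\sup_{M\succeq0,\,M\neq0}\rho_{\rm F}(M)$.*

In any fixed metric, $\rho_W\le\rho_{\rm op}$, because the spectral envelope lies above $W_\rho$ and touches it at $\theta_0$. Proposition 2 shows that if this envelope keeps the target beyond $\rho_*$, it selects a parameter that is strictly worse than $\theta_1$ under every worst-case risk.

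The radius $\rho_*$ depends on the confounding. To remove this dependence, define
$$\pi(Z)=\mathbb E[\phi\mid Z],\qquad e_h=(\phi-\pi)^\top h,\qquad S_h=\mathbb E[e_h^2qq^\top],$$
$$\rho_{\rm CD}^2=\inf_{h:\,S_h\succ0}(Ah)^\top S_h^{-1}Ah .$$
These involve only the law of $(T,Z)$. Suppose the first stage is linear in $q$ and $S_h\succ0$ for $h\neq0$. Then $n\rho_{\rm CD}^2$ is the population form of the heteroskedasticity-robust rank statistic of Cragg & Donald (1997).

**Proposition 3 (Preservation under all confounding).**

*(i) Fix the law of $(T,Z)$. The infimum of $\rho_*$ over all outcomes satisfying our assumptions equals $\rho_{\rm CD}$.*

*(ii) Fix the law of $(Z,\varepsilon)$, with $q$ bounded and $\mathbb E\varepsilon^2<\infty$. Let $M\succ0$ not be a multiple of $\Omega^{-1}$. Then there are scalar treatments with arbitrarily large $\rho_{\rm CD}$ for which the threshold of $W_\rho$ in metric $M$ is zero.*

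Strong instruments therefore guarantee preservation in the efficient metric, and in no other positive definite metric. By (3), adding instrument features cannot decrease $\rho_*$. The next result gives the limit of this improvement. Write $\sigma^2(Z)=\mathbb E[\varepsilon^2\mid Z]$ and $c(Z)=\mathbb E[\varepsilon\phi\mid Z]$.

**Proposition 4 (The limit over instruments).** *Suppose $\mathbb E[Y^2+\|\phi\|^2\mid Z]$ is bounded. Take dictionaries satisfying our assumptions, whose spans are nested with union dense in $L^2(P_Z)$. Then $\rho_*^2$ increases to*
$$\inf_{h:\ 2c^\top h\ge\sigma^2\text{ a.s.}}\ \mathbb E\left[\frac{(\pi(Z)^\top h)^2}{2c(Z)^\top h-\sigma^2(Z)}\right],$$
*where $0/0=0$ and $x/0=\infty$ for $x>0$. No finite dictionary exceeds this value.*

### 4.2 General shifts

Let $\mathcal P\ni P$ be any convex set of possibly signed laws. Let $\mathcal U$ be the closure of the set of pairs $(\mathbb E_Q[q\phi^\top],\mathbb E_Q[qY])$ with $Q\in\mathcal P$, and put
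$$K(\theta)=\{b'-A'\theta:(A',b')\in\mathcal U\}.$$
Assume that $\mathcal U$ is bounded and $0\in\operatorname{int}K(\theta_0)$. The analogue of efficient weighting is the gauge
$$\gamma(x)=\inf\{t>0:x\in tK(\theta_0)\}.$$
It is a convex loss, and $L_\gamma(\theta_0)=1$. For the score ball, $\gamma=\|\cdot\|_{\Omega^{-1}}/\rho$.

**Proposition 5 (Preservation until identification fails).**

*(i) Some $L_\ell$ preserves the target if and only if $L_\gamma$ does.*

*(ii) If every $A'$ occurring in $\mathcal U$ has full column rank, then $\theta_0$ is the unique minimizer of $L_\gamma$, and*
$$L_\gamma(\theta_0+h)\ge1+\min_{(A',b')\in\mathcal U}\gamma(-A'h).$$

*(iii) Fix the law of $(T,Z)$, with bounded features and each $S_h$ either zero or positive definite. Take a convex $G:[0,\infty)\to[0,\infty)$ with $G(1)=0$, a radius $\rho>0$, and*
$$\mathcal P=\{\text{probability laws }Q\ll P:\ Q_Z=P_Z,\ \mathbb E_P\,G(dQ/dP)\le\rho\}.$$
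*Then the rank condition in (ii) does not depend on the outcome. It holds if and only if, for every bounded outcome satisfying our assumptions, $\theta_0$ uniquely minimizes some $L_\ell$.*

### 4.3 Learned metrics and features

The gauge depends on $\theta_0$, so we estimate it from an i.i.d. sample of size $n$. Hats denote sample quantities. Let $\widehat{\mathcal U}$ be a compact convex empirical ambiguity set, $\tilde\theta$ a pilot from the same sample, and $\tilde g=\hat g(\tilde\theta)$. Let $\tilde\gamma$ be the gauge of $\hat K(\tilde\theta)-\tilde g$, and define
$$\hat\theta\in\arg\min_\theta\ \max_{x\in\hat K(\theta)}\tilde\gamma(x).\tag{5}$$
For the score ball, (5) minimizes the empirical $W_\rho$ in the metric $\hat\Omega^{-1}$, where $\hat\Omega$ is the centered sample covariance of $q\,(Y-f_{\tilde\theta})$. This is a semidefinite program (El Ghaoui & Lebret, 1997).

**Proposition 6 (The consistency threshold).** *Fix the features. Suppose $\widehat{\mathcal U}\to\mathcal U$ in Hausdorff distance, in probability, and $\tilde\theta-\theta_0=O_P(n^{-1/2})$.*

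*(i) Suppose that $\mathcal U$ comes from the score ball with $0<\rho<\rho_*$, or that every $A'$ in $\mathcal U$ has full column rank. Then (5) has a solution with probability tending to one, and $\hat\theta-\theta_0=O_P(n^{-1/2})$.*

*(ii) Suppose $L_\gamma$ does not preserve the target, as for the score ball with $\rho>\rho_*$. Then $\theta_0$ has a fixed neighborhood which, with probability tending to one, contains no minimizer of the empirical worst-case risk of any loss.*

No rate of convergence is required of $\widehat{\mathcal U}$. Appendix B verifies its convergence for score balls, $\chi^2$ balls of probability laws, and Wasserstein balls.

For the score ball, the features can also be learned. Allow $q$ to depend on $Z_1,\dots,Z_n$ and independent randomness, as Nyström features do. Allow $\phi$ to depend on the whole sample. Take two-stage least squares as the pilot. Compute $\hat C_h$ with $\hat D(\tilde\theta)$ in place of $D_0$, and compute $\hat\rho_*$ from (4). Define the observable quantities
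$$\hat\alpha^2=\lambda_{\min}(\hat A^\top\hat\Sigma^{-1}\hat A),\qquad
\hat\omega^2=\lambda_{\min}(\hat\Sigma^{-1/2}\hat\Omega\hat\Sigma^{-1/2}),$$
$$\hat\nu_\rho=\min_{\|h\|=1}\ \max_{v^\top\hat\Omega v=1}\{|v^\top\hat Ah|-\rho\,v^\top\hat C_hv\}.$$

**Proposition 7 (Same-sample features).** *Assume only the CMR at some $f_0$, and $\operatorname{Var}(Y-f_0(T)\mid Z)\le\bar\sigma^2$. With probability at least $1-\delta$, the following holds whenever $\hat\Sigma,\hat\Omega\succ0$ and $\hat\alpha>0$. For all $0<\rho<\hat\rho_*$, we have $\hat\nu_\rho>0$ and, for all $\theta$,*
$$\|\hat\theta-\theta\|\le\Big(\frac1{\hat\alpha}+\frac2{\hat\omega\hat\nu_\rho}\Big)\Big(\bar\sigma\sqrt{\frac m{n\delta}}+\|f_\theta-f_0\|_n\Big),$$
*where $\|\cdot\|_n$ is the empirical $L^2$ norm.*

Appendix A proves all of these results.

## 5 Related Work

The score model, $W_\rho$, its envelopes and the question of target preservation are taken from Anonymous (2027), who builds on divergence-based robustness (Duchi et al., 2021). The other closest result is due to Qu & Kwon (2024). They show that a Wasserstein-robust linear IV estimator is consistent at fixed radii below a first-stage eigenvalue, and they derive its limit law.

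In both works, the analyzed criterion is an unsquared residual norm plus a penalty. Preservation is then an instance of exact penalization (Burger & Osher, 2004; Bungert & Burger, 2019). The same effect occurs in robust least squares with unstructured uncertainty (El Ghaoui & Lebret, 1997; Chandrasekaran et al., 1998). The criterion $W_\rho$ does not split in this way in general. Our proof combines a Danskin-type derivative with the matrix lemma of Petersen (1987).

Efficient weighting and optimal instruments are classical tools for reducing variance (Hansen, 1982; Chamberlain, 1987). Propositions 2 and 4 are counterparts for the preservation radius. Windmeijer (2023) connects the robust first-stage statistic to a particular GMM weighting through weak-instrument bias.

Anchor regression and $k$-class estimators are minimax for prediction under interventions, and generally differ from the causal parameter (Rothenhäusler et al., 2021; Jakobsen & Peters, 2022). Hastings et al. (2024) minimize worst-case moment violations over several distributions in regression without confounding.

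## 6 Examples

### 6.1 Homoskedastic errors

Let $\Sigma=I_m$, and let $\sigma^2(Z)$ and $c(Z)\neq0$ be constant. Then $\Omega=\sigma^2I$ and $C_h=(c^\top h)I$, so
$$\rho_*^2=\inf_{2c^\top h>\sigma^2}\frac{\|Ah\|^2}{2c^\top h-\sigma^2}=\frac{\sigma^2}{c^\top(A^\top A)^{-1}c}=m\,\rho_{\rm F}^2 .$$
The exact worst case keeps the target over a range $\sqrt m$ times as long as the Frobenius envelope does in the same metric.

### 6.2 Two groups with unequal noise

Let $Z$ be uniform on $\{1,2\}$, let $q=\sqrt2(\mathbf 1_{Z=1},\mathbf 1_{Z=2})$, and let $U$ be an independent random sign. Fix $\kappa>1$ and $L>0$. Set $\varepsilon=\kappa U$ if $Z=1$ and $\varepsilon=U$ otherwise, and take $\phi(T)=T=L\mathbf 1_{Z=2}+\varepsilon$.

Then $\Omega=\operatorname{diag}(\kappa^2,1)$, $A=(0,L/\sqrt2)^\top$ and $C_h=h\Omega$. The three unweighted thresholds and the optimal one are
$$\rho_W=0,\qquad\rho_{\rm F}=\frac L{\sqrt{2(1+\kappa^2)}},\qquad\rho_{\rm op}=\frac L{\sqrt2\,\kappa},\qquad\rho_*=\frac L{\sqrt2}.$$
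Without weighting, the exact worst case moves the target however strong the instrument is. With efficient weighting, its threshold exceeds both thresholds in (2) by a factor of at least $\kappa$.

### 6.3 Transport shifts

Take $q=Z$ and $\phi=T$. Allow $(T,Y)$ to be moved by any random $\Delta$ with $\mathbb E\|\Delta\|^2\le\rho^2$. By Cauchy–Schwarz, $K(\theta)$ is the $\|\cdot\|_{\Sigma^{-1}}$-ball of radius $\rho\sqrt{1+\|\theta\|^2}$ around $g(\theta)$. Hence $L_\gamma$ is proportional to
$$\|g(\theta)\|_{\Sigma^{-1}}+\rho\sqrt{1+\|\theta\|^2},$$
the population objective of Qu & Kwon (2024). Since $\|\Sigma^{-1/2}(A'-A)\|_{\rm op}\le\rho$, Proposition 5(ii) applies whenever $\rho^2<\lambda_{\min}(A^\top\Sigma^{-1}A)$. Apart from the endpoint, this is the preservation range in their Theorem 4.1. Proposition 5 also allows nonlinear features and shifts of $Z$.

## 7 Conclusion

With finite features and joint score shifts, the causal parameter is minimax for some loss exactly up to the radius $\rho_*$, and efficient weighting attains this radius. For general convex shifts, a gauge loss keeps the target as long as all admissible shifts retain identification.

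Our results concern unpenalized criteria and a valid reference CMR. We do not claim that (5) is more accurate than its pilot. Its limit law, its behavior at $\rho=\rho_*$, and efficient computation for general gauges are not settled here.

## A Proofs of the main results

We use the following form of Petersen's lemma, and include a proof for completeness.

**Lemma 8.** *Let $X\succeq0$, $R\succ0$ and $C$ be symmetric matrices such that $\sqrt{(v^\top Xv)(v^\top Rv)}<v^\top Cv$ for all $v\ne0$. Then $t^2X+R\prec2tC$ for some $t>0$.*

*Proof.* The hypothesis gives $C\succ0$, so we may change coordinates to make $C=I$. If $X=0$, take $t$ large. Otherwise $\lambda_{\max}(tX+R/t)$ attains its minimum at some $t>0$.

On the top eigenspace at this $t$, the form $tX-R/t$ is neither positive nor negative definite, since otherwise a small change of $t$ would lower the top eigenvalue. It therefore vanishes at a unit vector $v$ in that eigenspace. The minimum then equals $2\sqrt{(v^\top Xv)(v^\top Rv)}<2$. ∎

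**Proof of Theorem 1.** Since $g(\theta_0)=0$, we have $W_\rho(\theta_0)=\rho\sqrt\eta$. Define
$$\psi_h(v)=|\langle v,Ah\rangle|-\frac\rho{\sqrt\eta}\langle v,C_hv\rangle,\qquad\Psi_\rho(h)=\max_{v\in\mathcal E,\ \|v\|=1}\psi_h(v).$$

*Step 1: the directional derivative.* For a unit $v\in\mathcal E$, pairing with the unit vector $D_0^*v/\sqrt\eta$ gives
$$\|(D_0-B_h)^*v\|\ge\sqrt\eta-\langle v,C_hv\rangle/\sqrt\eta .$$
Using $\pm v$ in (1), we obtain
$$W_\rho(\theta_0+h)\ge W_\rho(\theta_0)+\Psi_\rho(h).\tag{6}$$

For the reverse bound, take any unit $v\in\mathcal H$ and put $d=\|v-\Pi v\|$. Since $\Omega$ is compact, there is $\beta>0$, independent of $v$, with $\langle v,\Omega v\rangle\le\eta-\beta d^2$. The inequality $\sqrt x\le(x+\eta)/(2\sqrt\eta)$ gives, for $t>0$,
$$\frac{t|\langle v,Ah\rangle|+\rho\|(D_0-tB_h)^*v\|-\rho\sqrt\eta}{t}\le\psi_h(v)-\frac{\rho\beta d^2}{2t\sqrt\eta}+\frac{\rho t\|B_h\|_{\rm op}^2}{2\sqrt\eta}.$$
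The function $\psi_h$ is Lipschitz on the unit sphere, with some constant $\Lambda$. Also, $v$ is within $2d$ of the unit sphere of $\mathcal E$. Thus $\psi_h(v)\le\Psi_\rho(h)+2\Lambda d$. Maximizing over $d$ gives
$$W_\rho(\theta_0+th)\le W_\rho(\theta_0)+t\Psi_\rho(h)+O(t^2).\tag{7}$$
By (6) and (7), preservation fails exactly when $\Psi_\rho(h)<0$ for some $h$.

*Step 2: a matrix inequality.* The condition $\Psi_\rho(h)<0$ says that
$$|\langle v,Ah\rangle|\sqrt\eta\,\|v\|<\rho\langle v,C_hv\rangle\quad\text{for all }v\in\mathcal E\setminus\{0\}.\tag{8}$$
Let $u_h=\Pi Ah$, and let $N_h$ be the compression of $2C_h-\Omega$ to $\mathcal E$. If (8) holds, apply Lemma 8 on $\mathcal E$ with $X=u_hu_h^\top/\rho^2$ and $R=\eta I$. After replacing $h$ by $th$, we get
$$N_h\succ u_hu_h^\top/\rho^2 .\tag{9}$$
Conversely, (9) implies (8) by the arithmetic–geometric mean inequality. So preservation fails exactly when (9) has a solution.

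*Step 3: part (i).* Let $F(h)$ be the inner supremum in (3). By Schur complements, (9) is equivalent to $N_h\succ0$ together with $F(h)=u_h^\top N_h^{-1}u_h<\rho^2$. Hence (9) implies $\rho>\rho_W$.

Conversely, suppose $F(h)<\rho^2$. Finiteness of $F(h)$ forces $N_h\succeq0$. For $t>1$, we have $N_{th}=tN_h+(t-1)\eta I\succ0$, and therefore $F(th)\le tF(h)$. Thus $th$ satisfies (9) when $t$ is close to one.

*Step 4: part (ii).* Suppose $h\ne0$ and $\Psi_\rho(h)\le0$. Then $u_h\neq0$, and (8) holds with a weak inequality. In particular, $C_h$ is positive semidefinite on $\mathcal E$.

If $\langle v,C_hv\rangle=0$ for a unit $v\in\mathcal E$, then $\Pi C_hv=0$ and $v\perp u_h$. At $v+tu_h$, the left side of (8) is at least $|t|\sqrt\eta\|u_h\|^2$, while the right side is $O(t^2)$. This is impossible for small $t\neq0$.

So $C_h$ is positive definite on $\mathcal E$, and $\Psi_{\rho'}(h)<0$ for every $\rho'>\rho$. By (i), this contradicts $\rho<\rho_W$. Therefore $\Psi_\rho(h)>0$ for all $h\ne0$. Injectivity of $\Pi A$ makes $\mathcal F$ finite-dimensional, so $\nu=\min_{\|h\|=1}\Psi_\rho(h)>0$. Now apply (6) and the positive homogeneity of $\Psi_\rho$.

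*Step 5: part (iii).* The Frobenius envelope in metric $M$ is convex. Its directional derivatives at $\theta_0$ show that it preserves the target exactly when
$$\|Ah\|_M\sqrt{\operatorname{tr}(M\Omega)}\ge\rho\operatorname{tr}(MC_h)\quad\text{for all }h.\tag{10}$$
If $\rho>\rho_W$, take the trace of (9) against a nonzero $M\succeq0$ on $\mathcal E$:
$$\|Ah\|_M^2/\rho^2+\operatorname{tr}(M\Omega)<2\operatorname{tr}(MC_h).$$
The arithmetic–geometric mean inequality shows that (10) fails. Hence $\rho_{\rm F}(M)\le\rho_W$.

Now let $0<\rho\le\rho_W$ be finite. Consider the set of symmetric $J$ on $\mathcal E$ such that $J\succ u_hu_h^\top/\rho^2-N_h$ for some $h$. It is open, and it is convex because $h\mapsto u_hu_h^\top$ is matrix convex and $N_h$ is affine. By Step 3, it excludes zero.

Separation gives $M\ne0$ with $\operatorname{tr}(MJ)\ge0$ on this set. The set is stable under adding positive semidefinite matrices, so $M\succeq0$. Passing to its closure gives
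$$\|Ah\|_M^2/\rho^2+\operatorname{tr}(M\Omega)\ge2\operatorname{tr}(MC_h)\quad\text{for all }h .$$
Replace $h$ by $th$, divide by $t$, and take the infimum over $t>0$. This yields (10), so $\rho_{\rm F}(M)\ge\rho$.

*Step 6: part (iv).* For each unit $v\in\mathcal E$, the score $a=\rho\langle v,q\rangle\varepsilon/\sqrt\eta$ is centered, has norm $\rho$, and satisfies $1+a\ge0$. At $\theta_0+h$, the $v$-component of its shifted moment is
$$\rho\sqrt\eta-\langle v,Ah\rangle-\rho\langle v,C_hv\rangle/\sqrt\eta .$$
The restricted criterion is also at most $W_\rho$. It therefore equals $W_\rho$ at $\theta_0$ and satisfies both (6) and (7). ∎

Steps 1–5 use only compactness of $D_0$ and the forms $-Ah$ and $D_0-B_h$. They apply to any operators of these forms.

**Proof of Proposition 2.** We first record a fact used repeatedly. If $K,K'$ are nonempty compact sets, $K\ne\{0\}$ and $0<\lambda<1$, then
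$$K'\subseteq\lambda K\quad\Longrightarrow\quad\max_{K'}\ell<\max_K\ell\ \text{ for every loss.}\tag{11}$$
Indeed, a maximizer over $\lambda K$ has the form $\lambda x$ with $0\ne x\in K$, and $\ell(\lambda x)<\ell(x)$.

For $\rho\le\rho_*$, Theorem 1 shows that $\ell=\|\cdot\|_{\Omega^{-1}}$ preserves the target. For $\rho>\rho_*$, it gives $\theta_1$ with $\max_{K(\theta_1)}\|x\|_{\Omega^{-1}}<\rho$. Since $K(\theta_0)=\{x:\|x\|_{\Omega^{-1}}\le\rho\}$, fact (11) applies. The last claim is Theorem 1(iii) for the features $\Omega^{-1/2}q$. ∎

**Proof of Proposition 3.** (i) The CMR gives $C_h=\mathbb E[\varepsilon e_hqq^\top]$. Hence
$$2C_h-\Omega=S_h-\mathbb E[(e_h-\varepsilon)^2qq^\top]\preceq S_h .$$
If $\rho>\rho_*$, then (9), written in the original coordinates, gives an $h$ with $S_h\succ Ah(Ah)^\top/\rho^2$. Thus $\rho>\rho_{\rm CD}$, which proves $\rho_*\ge\rho_{\rm CD}$.

Conversely, take any $h$ with $S_h\succ0$ and set $Y=f_{\theta_0}(T)+e_h$. This outcome satisfies our assumptions, with $\Omega=C_h=S_h$. By (4), $\rho_*^2\le(Ah)^\top S_h^{-1}Ah$.

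(ii) The top eigenspace of $M^{1/2}\Omega M^{1/2}$ is a proper subspace. Choose $w\ne0$ with $M^{1/2}\Sigma w$ orthogonal to it, and set $\phi(T)=T=Lw^\top q+\varepsilon$. Then $A=L\Sigma w$ and $C_1=S_1=\Omega$. So $\rho_{\rm CD}=L\|\Sigma w\|_{\Omega^{-1}}$, which is unbounded in $L$. In metric $M$, the objective of (3) at $h=1$ is $\sup_{v\in\mathcal E}(-\eta\|v\|^2)=0$. ∎

**Proof of Proposition 4.** Let $\mathcal V_k$ be the span of the $k$th dictionary, and put $d_h=2c^\top h-\sigma^2$. Its squared threshold is $\inf_hF_k(h)$, where
$$F_k(h)=\sup_{w\in\mathcal V_k}\mathbb E[2w\,\pi^\top h-w^2d_h].$$
Each $F_k$ is lower semicontinuous. Since $\pi$ and $d_h$ are bounded, the expectation is continuous in $w\in L^2(P_Z)$. Thus $F_k$ increases pointwise to the supremum $F_\infty$ over $L^2(P_Z)$, which also bounds the objective of every other dictionary.

If $P(d_h<0)>0$, then $F_\infty(h)=\infty$. Otherwise, pointwise maximization over $|w|\le j$ and monotone convergence as $j\to\infty$ give $F_\infty(h)=\mathbb E[(\pi^\top h)^2/d_h]$.

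It remains to exchange the limit and the infimum. Take any finite $r>\lim_k\inf F_k$; if there is none, we are done. The sets $\{F_k\le r\}$ are nonempty, closed and nested. On the first of them, (4) gives $\|Ah\|^2\le2r\operatorname{tr}C_h$, so it is bounded. The sets therefore have a common point, at which $F_\infty\le r$. ∎

**Proof of Proposition 5.** Let $s(v,\theta)=\max_{x\in K(\theta)}v^\top x$. This function is convex in $\theta$. For $v\ne0$, we have $s(v,\theta_0)>0$ and $\gamma(x)\ge v^\top x/s(v,\theta_0)$.

(i) If $L_\gamma(\theta_1)<1$, then $K(\theta_1)\subseteq\lambda K(\theta_0)$ for some $\lambda\in(0,1)$. By (11), no loss preserves the target. The converse holds because $\gamma$ is a loss.

(ii) For $h\ne0$, compactness gives $\zeta=\min_{\mathcal U}\gamma(-A'h)>0$. The convex set of the vectors $-A'h$ is disjoint from the interior of $\zeta K(\theta_0)$. Separation gives $v\ne0$ with $-v^\top A'h\ge\zeta s(v,\theta_0)$ throughout $\mathcal U$. Consequently,
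$$s(v,\theta_0+h)\ge(1+\zeta)s(v,\theta_0),\qquad s(v,\theta_0-h)\le(1-\zeta)s(v,\theta_0).\tag{12}$$
The first inequality gives $L_\gamma(\theta_0+h)\ge1+\zeta$.

(iii) Replacing $dQ/dP$ by its conditional expectation given $(T,Z)$ keeps $Q_Z$ and $\mathbb E_Q[q\phi^\top]$ fixed. By Jensen's inequality, it does not increase the divergence. So the set $\mathcal A$ of operators occurring in $\mathcal U$ does not depend on the outcome.

For a bounded outcome, the densities $1+\varepsilon q^\top u$ are admissible for all small $u$, and they give the moments $\Omega u$ at $\theta_0$. Hence $0\in\operatorname{int}K(\theta_0)$, and (ii) proves sufficiency.

For necessity, suppose $A'h=0$ with $A'\in\mathcal A$ and $h\ne0$. Since $Q_Z=P_Z$, every $Q\in\mathcal P$ satisfies
$$\mathbb E_Q[q\phi^\top h]=Ah+\mathbb E_Q[qe_h].$$
If $S_h=0$, this would give $A'h=Ah\ne0$. Therefore $S_h\succ0$, and $\varepsilon=e_h$ defines an admissible bounded outcome.

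For this outcome, $K(\theta_0)=\{A''h-Ah:A''\in\mathcal A\}$ contains $-Ah$. The residual at $\theta_0+h$ is $-\pi(Z)^\top h$, so $K(\theta_0+h)=\{-Ah\}$. Thus $L_\ell(\theta_0+h)\le L_\ell(\theta_0)$ for every loss. ∎

**Proof of Proposition 6.** We start with a deterministic bound. Suppose that zero is interior to $\hat K(\tilde\theta)-\tilde g$ and that, for some $\mu>0$,
$$\max_{x\in\hat K(\tilde\theta+h)}\tilde\gamma(x-\tilde g)\ge1+\mu\|h\|\quad\text{for all }h.\tag{13}$$
By subadditivity, the objective of (5) is at least $1+\mu\|h\|-\tilde\gamma(-\tilde g)$ at $\tilde\theta+h$. At $\tilde\theta$, it is at most $1+\tilde\gamma(\tilde g)$. Minimizers therefore exist, and each satisfies
$$\|\hat\theta-\tilde\theta\|\le\big(\tilde\gamma(\tilde g)+\tilde\gamma(-\tilde g)\big)/\mu .\tag{14}$$

(i) We claim that each unit $h$ admits $v\neq0$ and $t>0$ with $s(v,\theta_0-th)<s(v,\theta_0)$. Under the rank condition, this follows from (12). For the score ball and $v^\top\Omega v=1$, the function $s(v,\cdot)$ is differentiable at $\theta_0$, with derivative $-v^\top Ah-\rho v^\top C_hv$ along $h$. Step 4 of Theorem 1, applied to $\Omega^{-1/2}q$, makes this positive for some $v$. The claim follows.

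By compactness of the sphere, there are finitely many pairs $(v_j,t_j)$ and a constant $\mu>0$ such that each unit $h$ has an index $j$ with
$$s(v_j,\theta_0)-s(v_j,\theta_0-t_jh)\ge2\mu t_j\,s(v_j,\theta_0).$$

Let $\tilde s(v,h)=\max_{x\in\hat K(\tilde\theta+h)}v^\top(x-\tilde g)$. Finite second moments give
$$\tilde g=\hat g(\theta_0)-\hat A(\tilde\theta-\theta_0)=O_P(n^{-1/2}).$$
Hence $\tilde s(v,h)\to s(v,\theta_0+h)$ in probability, uniformly on bounded sets. With probability tending to one, $\hat K(\tilde\theta)-\tilde g$ therefore contains a fixed ball around zero, and each unit $h$ has an index $j$ with
$$\tilde s(v_j,0)-\tilde s(v_j,-t_jh)\ge\mu t_j\,\tilde s(v_j,0).$$
Convexity in the second argument then gives $\tilde s(v_j,rh)\ge(1+\mu r)\tilde s(v_j,0)$ for all $r>0$. This proves (13). On the same event, $\tilde\gamma$ is bounded by a fixed multiple of the Euclidean norm, so (14) gives the rate.

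(ii) There are $\theta_1$ and $\lambda\in(0,1)$ with $s(v,\theta_1)\le\lambda s(v,\theta_0)$ for all unit $v$. Also, $s(\cdot,\theta_0)$ is bounded away from zero on the sphere. Fix $\lambda'\in(\lambda,1)$, and let $\hat s(\cdot,\theta)$ be the support function of $\hat K(\theta)$.

Continuity and uniform convergence give a neighborhood $\mathcal N$ of $\theta_0$ such that, with probability tending to one,
$$\hat s(v,\theta)>0\quad\text{and}\quad\hat s(v,\theta_1)\le\lambda'\hat s(v,\theta)\qquad\text{for all unit }v\text{ and all }\theta\in\mathcal N .$$
On this event, $\hat K(\theta_1)\subseteq\lambda'\hat K(\theta)$ for all $\theta\in\mathcal N$. Fact (11) then applies to all losses at once. ∎

**Proof of Proposition 7.** Apply (6) and Step 4 of Theorem 1 to the empirical operators $\hat A$, $\hat D(\tilde\theta)$ and $\hat B_h$, whitened by $\hat\Omega$. For $0<\rho<\hat\rho_*$, they give $\hat\nu_\rho>0$ and (13) with $\mu=\hat\nu_\rho/\rho$. Since $\tilde\gamma=\|\cdot\|_{\hat\Omega^{-1}}/\rho$, inequality (14) yields
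$$\|\hat\theta-\tilde\theta\|\le2\|\tilde g\|_{\hat\Sigma^{-1}}/(\hat\omega\hat\nu_\rho).$$
The normal equations of the pilot give, for every $\theta$,
$$\|\hat g(\theta)\|_{\hat\Sigma^{-1}}^2=\|\tilde g\|_{\hat\Sigma^{-1}}^2+\|\hat A(\tilde\theta-\theta)\|_{\hat\Sigma^{-1}}^2 .$$
Together, these show that
$$\|\hat\theta-\theta\|\le\Big(\frac1{\hat\alpha}+\frac2{\hat\omega\hat\nu_\rho}\Big)\|\hat g(\theta)\|_{\hat\Sigma^{-1}}.$$

Let $\Gamma$ project $\mathbb R^n$ onto the span of the evaluated instrument features, and let $\boldsymbol\varepsilon$ have entries $Y_i-f_0(T_i)$. Then
$$\|\hat g(\theta)\|_{\hat\Sigma^{-1}}\le n^{-1/2}\|\Gamma\boldsymbol\varepsilon\|+\|f_\theta-f_0\|_n .$$
Condition on the instruments and the auxiliary randomness. The projection $\Gamma$ is then fixed, with rank at most $m$. The entries of $\boldsymbol\varepsilon$ are independent and centered, with variances at most $\bar\sigma^2$. Hence $\mathbb E\|\Gamma\boldsymbol\varepsilon\|^2\le m\bar\sigma^2$, and Markov's inequality gives the bound. The resulting event does not depend on $\phi$, $\rho$ or $\theta$. ∎

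## B Convergence of empirical ambiguity sets

For compact convex sets in finite dimensions, convergence of the support functions on a countable dense set implies Hausdorff convergence. Each value of the support function of $\mathcal U$ has the form $\sup_{Q\in\mathcal P}\mathbb E_QX$, where $X\in L^2(P)$ is a linear combination of the entries of $(q\phi^\top,qY)$. It therefore suffices to show that this value converges almost surely when the ball is centered at the empirical law $\hat P_n$.

**Score balls.** The value is $\mathbb EX+\rho\sqrt{\operatorname{Var}X}$, so the strong law applies.

**$\chi^2$ balls of probability laws.** The value is
$$\sup\{\mathbb E[wX]:w\ge0,\ \mathbb Ew=1,\ \mathbb Ew^2\le1+\rho^2\}.$$
Conditioning $w$ on $X$ shows that it depends only on the law of $X$. By Cauchy–Schwarz under any coupling, it is $\sqrt{1+\rho^2}$-Lipschitz in that law for the 2-Wasserstein distance. The empirical law of $X$ converges almost surely in this distance.

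**Wasserstein balls.** Let $\mathsf W_k$, $k\ge1$, be the Wasserstein distance for a complete separable metric $d$ on the sample space. Assume that $P$ has a finite $k$th moment, and that $|X|$ is bounded by a multiple of $1+d(\cdot,x_0)^k$ for some point $x_0$.

The function $H(r)=\sup\{\mathbb E_QX:\mathsf W_k(Q,P)\le r\}$ is finite, and it is concave as a function of $r^k$. It is therefore continuous at every $\rho>0$. Moreover, $\delta_n=\mathsf W_k(\hat P_n,P)\to0$ almost surely. By the triangle inequality, the empirical value eventually lies between $H(\rho-\delta_n)$ and $H(\rho+\delta_n)$, so it converges to $H(\rho)$.
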